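# Linear Convergence of Nesterov's Acceleration and the Shape of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We run Nesterov's accelerated proximal gradient method with FISTA-type momentum, a fixed step at most $1/L$, and arbitrary initial position and velocity. The problems are convex, finite-dimensional, and satisfy the proximal gradient gap inequality, which is equivalent to quadratic growth. We ask which solution sets force the objective values to converge linearly. For composite problems and solution sets with empty interior, these are exactly the affine sets. For smooth unconstrained problems and semialgebraic solution sets, they are exactly the polyhedra without acute corners. For smooth problems and FISTA's parameters, the worst-case decay exponent is 6 for every polyhedron with an acute corner, and 10 for every compact convex body with $\mathcal C^2$ boundary in dimension at least two.

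**2020 Mathematics Subject Classification:** Primary 90C25, 65K05; Secondary 52A20, 52A41. **Keywords:** FISTA, proximal gradient gap, quadratic growth, normal cone.

## 1 Introduction

**Notations.** We work in $\mathbb R^d$. For a nonempty closed convex set $C$, we write $\Pi_C$, $\delta_C$ and $N_C$ for its projection, indicator and normal cone, and put $V_C=\operatorname{span}(C-C)$. The objective $F=f+g$ has minimum $F^+$ and solution set $X^+$, and $r(x)=\operatorname{dist}(x,X^+)$. With $T_B(y)=\operatorname{prox}_{B^{-1}g}(y-B^{-1}\nabla f(y))$, the proximal gradient gap of [1] can be written as

$$\mathcal E(z,y,\mu,B)=F(z)-F(T_B(y))+\frac{B-\mu}{2}\|z-y\|^2-\frac B2\|z-T_B(y)\|^2 .$$

A nonnegative sequence *converges linearly* if it is $O(\lambda^k)$ for some $\lambda<1$.

The manuscript [1] derives a linear rate from the inequality $\mathcal E(\Pi_{X^+}y,y,\mu,B)\ge0$ under two further requirements. The algorithm must know $\mu$, which [1] notes is unrealistic. Also, as in Necoara et al. [13], all extrapolated points must have the same projection onto $X^+$.

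If both requirements are dropped, the projection can travel across $X^+$ and meet its boundary. We therefore fix the solution set and let the objective vary:

*For which sets $X^+$ does the gap inequality guarantee a linear rate when the momentum does not use $\mu$?*

**Major results.** A problem is *admissible* if it is convex, has $B\ge L$, and satisfies the gap inequality (Assumption 2.3). It is *smooth* if $g=0$. A *run* is generated by the similar triangle form with weights $\alpha_k\sim\rho/k$, $\rho>1$, from an arbitrary initial pair (Definition 2.1). Put

$$\Delta_k=F(x_k)-F^+,\qquad s_k=\prod_{j=1}^k(1-\alpha_j),\qquad \pi_k=s_{k-1}-s_k .$$

For FISTA [5], $s_k\sim4k^{-2}$ and $\pi_k\sim8k^{-3}$. Every run on an admissible problem has $\Delta_k=o(\pi_k^2)$ (Lemma 2.6).

**Theorem 1.1 (composite problems)** *Let $C$ be nonempty, closed and convex, with empty interior.*

(i) *If $C$ is affine, then $\Delta_k$ converges linearly for every run on every admissible problem with $X^+=C$.*

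(ii) *Otherwise, for every sequence $\varepsilon_k\to0$ there are an admissible problem with $X^+=C$ and a run with $\Delta_k\ge\varepsilon_k\pi_k^2$ infinitely often. One can take $g$ to be an indicator.*

Call $p\in C$ an *acute corner* if two vectors of $N_C(p)\cap V_C$ have negative inner product. Call $p$ a *curved point* if, near $p$, the relative boundary of $C$ is a $\mathcal C^2$ hypersurface of $\operatorname{aff}C$ whose second fundamental form at $p$ is nonzero.

**Theorem 1.2 (smooth problems)** *Let $C$ be nonempty, closed and convex, and consider smooth admissible problems with $X^+=C$.*

(i) *If $C$ is a polyhedron without acute corners, then $\Delta_k$ converges linearly for every problem and run. If $C$ also has nonempty interior, then $\Delta_k=0$ for all large $k$.*

(ii) *If $C$ has nonempty interior and $\mathcal C^2$ boundary, then $\Delta_k=O(\pi_k^2s_k^2)$ for every problem and run.*

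(iii) *If $C$ is a polyhedron with an acute corner, then for every $\varepsilon_k\to0$ some problem and run have $\Delta_k\ge\varepsilon_k\pi_k^2$ infinitely often.*

(iv) *If $C$ has a curved point, then some problem and run have $\limsup_k\Delta_k/(\pi_k^2s_k^2)>0$.*

*In particular, a semialgebraic $C$ guarantees linear convergence if and only if it is a polyhedron without acute corners.*

The *exponent* of $C$ is the supremum of those $\beta$ for which every problem and run have $\Delta_k=O(k^{-\beta})$. With FISTA's parameters, the theorems give the following in the plane.

| Solution set | Worst case over smooth admissible problems |
|---|---|
| rectangle | $\Delta_k=0$ eventually |
| segment | linear (but exponent 6 if a constraint is allowed) |
| disc | exponent 10 |
| triangle | exponent 6 |

The ratio in Theorem 1.2(i) comes from a compactness argument and is not explicit. The slow runs have nonzero initial velocity; Remark 4.3 makes them start from rest after cutting $C$ by a half-space. For composite problems and semialgebraic $C$, one case is left open: full-dimensional polyhedra without acute corners that have two orthogonal unit normals at some point.

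**Earlier work.** Under quadratic growth or an error bound, linear rates are known when the momentum stays away from one [16], and accelerated rates when it is tuned to the growth constant [2]. With FISTA's momentum, linear convergence is known for strongly convex $f$ [3, 11]. Without strong convexity, the best general bound we know is $o(k^{-2a})$ for the momentum $k/(k+a)$, due to Liu, Wang and Liu [12] and to Wang and Peypouquet [15]. That bound does not distinguish between solution sets. Our theorems identify sets on which it is optimal and improve it on others.

The angle condition has a precedent in Goffin's use of obtuse cones for finite termination of the relaxation method [10]. The zigzag in Section 4.3 is inspired by inelastic collapse in a wedge [7].

## 2 Precursor material on the algorithm and the gap

The first definition is [1, Definition 2.1] with $q_k=0$ and constant $B_k$.

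**Definition 2.1 (similar triangle form without the gap constant)** *Fix a nonincreasing sequence $(\alpha_k)_{k\ge1}$ in $(0,1)$ with $k\alpha_k\to\rho\in(1,\infty)$. A run starts from any $x_0,v_0\in\mathbb R^d$ and satisfies, for $k\ge1$,*

$$y_k=\alpha_kv_{k-1}+(1-\alpha_k)x_{k-1},\qquad x_k=T_B(y_k),\qquad v_k=x_{k-1}+\alpha_k^{-1}(x_k-x_{k-1}).$$

*Its velocity is $u_k=(v_k-x_k)/s_k$ and its force is $G_k=y_k-x_k$. We write $r_k=r(x_k)$.*

**Remark 2.2** In these variables,

$$y_k=x_{k-1}+\pi_ku_{k-1},\qquad x_k=x_{k-1}+\pi_ku_k,\qquad G_k=\pi_k(u_{k-1}-u_k).\tag{2.1}$$

For $k\ge2$ this gives $y_k=x_{k-1}+\theta_k(x_{k-1}-x_{k-2})$, where $\theta_k=\pi_k/\pi_{k-1}$. Since $s_k=k^{-\rho+o(1)}$ and $\pi_k=\alpha_ks_{k-1}$,

$$\theta_k<1,\qquad\theta_k\to1,\qquad\pi_k=o(s_k),\qquad s_k^2=o(\pi_k),\qquad\sum_ks_k<\infty.\tag{2.2}$$

**Assumption 2.3 (admissible problems)** The function $f$ is convex with $L$-Lipschitz gradient, $g$ is closed, proper and convex, $B\ge L$, and $X^+\ne\emptyset$. For some $\mu\in(0,B)$, we have $\mathcal E(\Pi_{X^+}y,y,\mu,B)\ge0$ for all $y$.

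Dividing $F$ by $B$, we assume from now on that $B=1$, and we drop $B$ from the notation. The next two lemmas use standard arguments; compare the equivalence of error bounds and quadratic growth in [9].

**Lemma 2.4 (a lower bound for the gap)** *Assume the first sentence of Assumption 2.3. Let $x=T(y)$ and $\xi=y-x+\nabla f(x)-\nabla f(y)$. Then $\xi\in\partial F(x)$, and for all $z$,*

$$\mathcal E(z,y,0)\ge\tfrac12\|\xi\|^2+\tfrac12\|\nabla f(z)-\nabla f(y)\|^2.$$

*Proof.* The vector $\xi'=y-x-\nabla f(y)$ lies in $\partial g(x)$. With $\tilde f=\frac12\|\cdot\|^2-f$ and $D$ the Bregman divergence, expansion gives

$$\mathcal E(z,y,0)=D_{\tilde f}(x,y)+D_f(z,y)+\big[g(z)-g(x)-\langle\xi',z-x\rangle\big].$$

The bracket is nonnegative. Both $f$ and $\tilde f$ are convex and $1$-smooth, and every such function $\varphi$ satisfies

$$D_\varphi(z,y)\ge\tfrac12\|\nabla\varphi(z)-\nabla\varphi(y)\|^2\tag{2.3}$$

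by [14, Theorem 2.1.5]. ■

**Lemma 2.5 (the gap inequality is quadratic growth)** *Under the first sentence of Assumption 2.3, the problem is admissible if and only if $F-F^+\ge\frac\kappa2r^2$ for some $\kappa\in(0,1]$. In that case, with $x,\xi$ as above,*

$$\|\xi\|\ge\tfrac\kappa2r(x),\qquad\|\xi\|^2\ge\tfrac\kappa2(F(x)-F^+).\tag{2.4}$$

*Proof.* Write $\bar y=\Pi_{X^+}y$. The gap inequality gives $\|x-\bar y\|\le\sqrt{1-\mu}\,r(y)$, so $\|y-x\|\ge\frac\mu2r(y)$. Since $\mathcal E(y,y,0)\ge0$, we obtain $F(y)-F^+\ge\frac{\mu^2}8r(y)^2$.

Conversely, quadratic growth gives $\frac\kappa2r(x)^2\le F(x)-F^+\le\|\xi\|r(x)$, which proves (2.4). Lemma 2.4 with $y,z\in X^+$ shows that $\nabla f$ is constant on $X^+$. Hence

$$r(y)\le r(x)+\|y-x\|\le2r(x)+\|\xi\|+\|\nabla f(y)-\nabla f(\bar y)\|.$$

By (2.4) and Lemma 2.4, the square of the right side is at most a constant times $\mathcal E(\bar y,y,0)$. ■

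For the rest of Sections 2 and 3, fix an admissible problem and a run. The next lemma is essentially the bound of [12, 15], proved here for our weights.

**Lemma 2.6 (the general rate)** *The velocities are bounded, $\Delta_k=o(\pi_k^2)$, $r_k=o(\pi_k)$ and $\|G_k\|=O(\pi_k)$. Moreover $\|x_k-p\|=O(s_k)$ for some $p\in X^+$.*

*Proof.* Lemma 2.4 at $(x_{k-1},y_k)$ and (2.4) give, for $k\ge2$,

$$(1+\tfrac\kappa4)\Delta_k+\tfrac12\pi_k^2\|u_k\|^2\le\Delta_{k-1}+\tfrac12\pi_k^2\|u_{k-1}\|^2.\tag{2.5}$$

Put $W_k=(1+\frac\kappa4)\Delta_k/\pi_k^2+\frac12\|u_k\|^2$. Once $\theta_k^{-2}\le1+\kappa/8$, we have $W_k\le W_{k-1}-\frac\kappa8\Delta_{k-1}/\pi_{k-1}^2$. So $u_k$ is bounded and $\Delta_k/\pi_k^2$ is summable. The rest follows from (2.1) and quadratic growth. ■

**Lemma 2.7 (normal directions at the limit)**

(i) *Every cluster point of $G_k/\|G_k\|$, taken over the nonzero forces, lies in $N_{X^+}(p)$.*

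(ii) *Let $n\in N_{X^+}(p)$ and $\tilde u_k-u_k\to0$. If $\langle n,\tilde u_k\rangle$ is nonincreasing for $k\ge k_0$, then it is nonnegative for $k\ge k_0$.*

*Proof.* For $z\in X^+$, the inequality $\mathcal E(z,y_k,0)\ge0$ implies $\langle G_k,z-y_k\rangle\le0$. Since $y_k\to p$, this proves (i).

If (ii) fails, then $\limsup_k\langle n,u_k\rangle<0$. Thus $\langle n,x_k-p\rangle=-\sum_{j>k}\pi_j\langle n,u_j\rangle\ge cs_k$ for some $c>0$ and all large $k$. But $\langle n,x_k-p\rangle\le\|n\|r_k=o(s_k)$. ■

## 3 Deriving rates from the shape of the solution set

Translate so that $p=0$ and $F^+=0$. Write $C=X^+$ and $V=V_C$, and split $x_k=\chi_k+\eta_k$ with $\chi_k\in V$ and $\eta_k\in V^\perp$.

### 3.1 Two cases that allow a nonsmooth term

*Proof of Theorem 1.1(i).* Here $C=V$. Since $\langle G_k,z-y_k\rangle\le0$ for all $z\in V$, we have $G_k\perp V$. The $V$-components of the velocities therefore cancel in (2.5). So $E_k=\Delta_k+\frac12\|\eta_k-\eta_{k-1}\|^2$ satisfies, for $k\ge3$,

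$$E_{k-2}-E_k\underset{(1)}{\ge}\frac\kappa4(\Delta_k+\Delta_{k-1})\underset{(2)}{\ge}\frac{\kappa^2}{12}E_k .$$

At (1) we applied (2.5) twice, with $\theta_k<1$. At (2) we used $\frac12\|\eta_k-\eta_{k-1}\|^2\le r_k^2+r_{k-1}^2\le\frac2\kappa(\Delta_k+\Delta_{k-1})$. ■

The next result shows why Theorem 1.1 requires an empty interior.

**Proposition 3.1 (strictly obtuse polyhedra)** *Suppose $C$ is a polyhedron and any two nonzero vectors of $N_C(p)$ have positive inner product. Then $x_k\in C$ for all large $k$.*

*Proof.* Let $n$ be the outer normal of a constraint active at $p=0$. By Lemma 2.7(i), $\langle n,G_k\rangle\ge0$ for large $k$. By (2.1) and Lemma 2.7(ii), $\langle n,u_k\rangle\ge0$ for large $k$, hence $\langle n,x_k\rangle\le0$. The inactive constraints hold because $x_k\to p$. ■

### 3.2 Preparations for smooth problems

For the rest of Section 3, $g=0$. Then $G_k=\nabla f(y_k)$ and $\Delta_k\le\frac12r_k^2$.

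**Lemma 3.2 (a stronger inequality for gradient steps)** *Put $h_k=f(y_k)-\frac12\|G_k\|^2$. Then $h_k\ge\frac\kappa2r_k^2$, and for all $k\ge2$, $\lambda\in[0,1]$ and $z\in C$,*

$$h_k-(1-\lambda)h_{k-1}\le\langle G_k,\,x_k-(1-\lambda)x_{k-1}-\lambda z\rangle.\tag{3.1}$$

*Proof.* The descent lemma gives $h_k\ge f(x_k)$. Inequality (2.3) at the pairs $(y_{k-1},y_k)$ and $(z,y_k)$ rearranges to the cases $\lambda=0$ and $\lambda=1$. Take their convex combination. ■

In this subsection and the next, $C$ is a polyhedron without acute corners. Its tangent cone at $0$ is

$$K=\{z\in V:\langle n_i,z\rangle\le0\text{ for }i\in I\},$$

where $I$ is finite, possibly empty, and the $n_i\in V$ are unit vectors with $\langle n_i,n_l\rangle\ge0$. Fix $\epsilon>0$ such that $C$ and $K$ agree on the closed ball of radius $2\epsilon$.

Moreau's decomposition [4] writes a vector of $V$ as the orthogonal sum of its projections onto $K$ and onto the polar cone. Thus

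$$G_k=\sum_i\nu_k^in_i+t_k+\Gamma_k,\qquad\nu_k^i\ge0,\quad t_k\in K,\quad\langle G_k,t_k\rangle=\|t_k\|^2,$$

where $\Gamma_k=\eta_{k-1}+\theta_k(\eta_{k-1}-\eta_{k-2})-\eta_k\in V^\perp$. Define

$$M_k=\sup_{j\ge k-2}\|\eta_j\|/\pi_j,\qquad e_k=\operatorname{dist}(\chi_k,K).$$

The sequence $M_k$ is finite and nonincreasing, and $r_k^2=e_k^2+\|\eta_k\|^2$ for large $k$. Below, $c$ denotes constants independent of $k$. We first remove the small forces $t_k$, which leaves a trajectory inside $K$.

**Lemma 3.3 (preparations, part I: a corrected trajectory)** *The series $S_k=\sum_{j>k}\|t_j\|/\pi_j$ converges. Put*

$$\tilde u_k=u_k-\sum_{j>k}\frac{t_j}{\pi_j},\qquad z_k=-\sum_{j>k}\pi_j\Pi_V\tilde u_j,\qquad w_k^i=\pi_k\langle n_i,\tilde u_k\rangle,\qquad b_k^i=-\langle n_i,z_k\rangle=\sum_{j>k}w_j^i .$$

*For all large $k$:*

(i) *$w_k^i$ is nonnegative and nonincreasing, and $b_k^i\ge\nu_l^i$ for all $l\ge k+2$;*

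(ii) *$e_k\le\|\chi_k-z_k\|\le cM_k^2s_k^2$ and $\|t_k\|\le cM_k^2\pi_k^2$.*

*Proof.* For large $k$,

$$\epsilon\|t_k\|\underset{(1)}{\le}\|\Gamma_k\|\|\eta_k\|+\|G_k\|e_k\underset{(2)}{\le}c\pi_k(M_k^2\pi_k+e_k).\tag{3.2}$$

At (1), if $t_k\neq0$, we used (3.1) with $\lambda=1$ and $z=\Pi_K\chi_k+\epsilon t_k/\|t_k\|\in C$. At (2) we used $\|\Gamma_k\|\le cM_k\pi_k$ and $\|G_k\|\le c\pi_k$. Since $e_k=o(\pi_k)$, the series converges.

We have $\tilde u_{k-1}-\tilde u_k=\pi_k^{-1}\sum_l\nu_k^ln_l$, so the angle condition gives

$$\langle n_i,\tilde u_{k-1}-\tilde u_k\rangle\ge\nu_k^i/\pi_k\ge0.$$

By Lemma 2.7(ii), $\langle n_i,\tilde u_k\rangle\ge0$. For $l\ge k+2$ it follows that $b_k^i\ge w_{k+1}^i\ge\pi_{k+1}\nu_l^i/\pi_l\ge\nu_l^i$. This proves (i).

In particular $z_k\in K$, so $e_k\le\|\chi_k-z_k\|\le s_kS_k$. Dividing (3.2) by $\pi_k$ and summing gives

$$S_k\le cM_k^2s_k+cS_k\sum_{j>k}s_j .$$

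By (2.2), the last term can be absorbed for large $k$. This proves the first estimate in (ii). The second follows from (3.2) and $s_k^2=o(\pi_k)$. ■

**Lemma 3.4 (preparations, part II: the transverse motion)** *Fix $\lambda\in(0,1)$. As $k\to\infty$,*

$$h_k+\sum_i\nu_k^ib_k^i\le\langle\Gamma_k,\eta_k\rangle+o(1)M_{k-1}^2\pi_k^2,\tag{3.3}$$

$$h_k-(1-\lambda)h_{k-1}\le\langle\Gamma_k,\eta_k-(1-\lambda)\eta_{k-1}\rangle+\|\Pi_VG_k\|\sum_i(w_k^i-\lambda b_{k-1}^i)_++o(1)M_{k-1}^2\pi_k^2.\tag{3.4}$$

*Proof.* Replacing $\chi_k,\chi_{k-1}$ by $z_k,z_{k-1}$ in (3.1) costs at most $c\pi_kM_{k-1}^2s_{k-1}^2=o(1)M_{k-1}^2\pi_k^2$. For (3.3), use (3.1) with weight $1$ and $z=0$, and note that $|\langle t_k,z_k\rangle|=o(1)M_k^2\pi_k^2$.

For (3.4), form the similar triangle point $z'=z_{k-1}+\lambda^{-1}(z_k-z_{k-1})$ and take

$$z=z'-\sum_i\langle n_i,z'\rangle_+n_i .$$

The angle condition gives $z\in K$. Since $z\to0$, we have $z\in C$ for large $k$. Finally, $z_k-(1-\lambda)z_{k-1}-\lambda z=\sum_i(w_k^i-\lambda b_{k-1}^i)_+n_i$. ■

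### 3.3 Proving the linear rate

*Proof of Theorem 1.2(i).* If $C$ has nonempty interior, then $M_k=0$, and Lemma 3.3(ii) gives $x_k\in C$ for large $k$. In general, the same lemma reduces the claim to linear convergence of $M_k$. It suffices to find $\ell$ such that $M_{k+\ell}\le\frac12M_k$ for all $k\ge\ell$.

Suppose there is no such $\ell$. Then there are $k_\ell\ge\ell$ and $N_\ell\ge k_\ell+\ell-2$ with

$$\|\eta_{N_\ell}\|>\tfrac12R_\ell,\qquad R_\ell:=M_{k_\ell}\pi_{N_\ell}>0.$$

For fixed $j\in\mathbb Z$, put $k=N_\ell+j$. Divide $\eta_k,\Gamma_k,\nu_k^i,w_k^i$ by $R_\ell$, and divide $h_k$ by $R_\ell^2$. Along a diagonal subsequence in $\ell$, these converge for every $j$. Denote the limits by hats, allowing $\hat\nu_j^i,\hat w_j^i\in[0,\infty]$. By (2.2) and (3.3),

$$\|\hat\eta_j\|\le1,\quad\|\hat\eta_0\|\ge\tfrac12,\quad\hat\Gamma_j=2\hat\eta_{j-1}-\hat\eta_{j-2}-\hat\eta_j,\quad\tfrac\kappa2\|\hat\eta_j\|^2\le\hat h_j\le\langle\hat\Gamma_j,\hat\eta_j\rangle.\tag{3.5}$$

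**Step 1: forces are bounded in the distant past.** Lemma 3.3(i) and (3.3) give $\nu_k^i\nu_l^i\le(4+o(1))R_\ell^2$ for $l\ge k+2$. So for each $i$, at most two indices $j$ have $\hat\nu_j^i>2$. Choose $J_0$ below all these indices and put $A=2|I|+1$. Since $\|t_k\|=O(R_\ell^2)=o(R_\ell)$, for each $j\le J_0$ and large $\ell$ we have

$$\|\Pi_VG_k\|\le\sum_i\nu_k^i+\|t_k\|\le AR_\ell.\tag{3.6}$$

**Step 2: the sum in (3.4) vanishes in the distant past.** Put $\lambda=\kappa/8$ and $q=\lceil4/\lambda\rceil$. Fix $i$ and $j\le J_0-q$. By (3.6), $w_{l+1}^i\ge\theta_{l+1}w_l^i-AR_\ell$ for $k\le l<k+q$. Hence, for large $\ell$,

$$b_{k-1}^i\ge\sum_{l=k}^{k+q-1}w_l^i\ge q\big(\tfrac12w_k^i-qAR_\ell\big).$$

If $w_k^i>\lambda b_{k-1}^i$, then $b_{k-1}^i<qw_k^i/4$. The display then forces $w_k^i<4qAR_\ell$, and so $b_{k-1}^i<q^2AR_\ell$.

There are two cases. If $\hat w^i_j=0$ for every $j$, then $(w_k^i-\lambda b_{k-1}^i)_+=o(R_\ell)$. Otherwise $\hat w_{j_0}^i>0$ for some $j_0$, and monotonicity gives

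$$\liminf_\ell b_{k-1}^i/R_\ell\ge(j_0-j)\hat w_{j_0}^i>q^2A$$

for all sufficiently negative $j$. For those $j$, the positive part is zero when $\ell$ is large.

Passing to the limit in (3.4), we find $J$ such that

$$\hat h_j-(1-\lambda)\hat h_{j-1}\le\langle\hat\Gamma_j,\hat\eta_j-(1-\lambda)\hat\eta_{j-1}\rangle\qquad(j\le J).\tag{3.7}$$

**Step 3: the limit is zero.** Put $\hat E_j=\hat h_j+\frac12\|\hat\eta_j-\hat\eta_{j-1}\|^2$. For $j\le J$,

$$\hat E_j-\hat E_{j-1}+\tfrac12\|\hat\Gamma_j\|^2\underset{(1)}{\le}\lambda\|\hat\Gamma_j\|\|\hat\eta_{j-1}\|\underset{(2)}{\le}\tfrac18\big(\|\hat\Gamma_j\|^2+\|\hat\Gamma_{j-1}\|^2\big).$$

At (1) we used (3.7), $\hat h_{j-1}\ge0$ and the formula for $\hat\Gamma_j$. At (2) we used $\|\hat\eta_{j-1}\|\le\frac2\kappa\|\hat\Gamma_{j-1}\|$, which follows from (3.5).

Thus the bounded nonnegative sequence $\Psi_j=\hat E_j+\frac18\|\hat\Gamma_j\|^2$ satisfies $\Psi_j+\frac14\|\hat\Gamma_j\|^2\le\Psi_{j-1}$ for $j\le J$. Hence $\hat\Gamma_j\to0$ as $j\to-\infty$, and (3.5) gives $\Psi_j\to0$ as $j\to-\infty$. Since $\Psi_j$ is nonincreasing and nonnegative, it vanishes for $j\le J$. So does $\hat\eta_j$.

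Finally, if $\hat\eta_{j-1}=\hat\eta_{j-2}=0$, then $\hat\Gamma_j=-\hat\eta_j$, and (3.5) forces $\hat\eta_j=0$. By induction $\hat\eta_0=0$, a contradiction. ■

### 3.4 The rate for a smooth boundary

*Proof of Theorem 1.2(ii).* We may assume that $p=0$ is a boundary point, with outer unit normal $n$. Near $0$, the set $C$ is given by

$$\Phi(x):=\langle n,x\rangle+\varphi(\Pi_{n^\perp}x)\le0,\tag{3.8}$$

where $\varphi$ is $\mathcal C^2$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put $\zeta_k=\Phi(x_k)$. For large $k$ we have $r_k\le(\zeta_k)_+\le2r_k$. By Lemma 2.6, the $\varphi$-term changes by at most $c_0\pi_ks_k$ from $x_k$ to $x_{k+1}$, for some $c_0>0$.

Lemma 3.2 gives $\|G_k\|\ge\frac\kappa2r_k$. With Lemma 2.7(i), this yields $\langle n,G_k\rangle\ge\frac12\|G_k\|\ge\frac\kappa8(\zeta_k)_+$ for large $k$. By Lemma 2.7(ii), $\langle n,u_k\rangle\ge0$ for large $k$, so $\pi_{k+1}\langle n,u_{k+1}\rangle\ge\sum_{j\ge k+2}\langle n,G_j\rangle$. Therefore

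$$\zeta_{k+1}\ge\zeta_k-c_0\pi_ks_k+\frac\kappa8\sum_{j\ge k+2}(\zeta_j)_+.\tag{3.9}$$

Let $q=\lceil8/\kappa\rceil$, and suppose $\zeta_k\ge2(q+1)c_0\pi_ks_k$ for some large $k$. Dropping the sum in (3.9) shows that $\zeta_j\ge\zeta_k/2$ for $k\le j\le k+q+1$. Restoring it gives $\zeta_{k+1}\ge\zeta_k$. The supposition then holds at $k+1$, so by induction $\zeta_j\ge\zeta_k>0$ for all $j\ge k$. This contradicts $x_j\to0$. Hence $r_k=O(\pi_ks_k)$. ■

## 4 Examples with a prescribed solution set

In each example we prescribe a sequence satisfying $x_k=x_{k-1}+\pi_ku_k$, define $y_k$ and $G_k$ by (2.1), and check that $x_k=T(y_k)$. The velocity changes only just after widely spaced indices $m_1<m_2<\cdots$. We write $\sigma_j=s_{m_j}$.

### 4.1 A constrained example

*Proof of Theorem 1.1(ii).* Take a point of the relative interior of $C$ and a nearest point of the relative boundary. Translate the latter to $0$. The relative ball between them lies in $C$, so there are a unit $n\in N_C(0)\cap V_C$ and $\tau_0>0$ with $-\tau_0n\in C$. Choose a unit $e\perp V_C$.

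With the coordinates $\chi=\langle n,x\rangle$ and $\eta=\langle e,x\rangle$, set

$$f=\tfrac38\eta^2+\tfrac14(\chi-\tfrac12\eta)_+^2,\qquad g=\delta_X,\qquad X=(C+\mathbb Re)\cap\{\eta\ge0,\ 3\chi+\eta\le0\}.$$

The Hessians of both pieces of $f$ lie between $0$ and the identity. On $X$ we have $f=\frac38\operatorname{dist}(\cdot,C)^2$. So $X^+=C$, and the problem is admissible by Lemma 2.5.

In the plane spanned by $n$ and $e$, a gradient step followed by projection gives

$$T(40\beta,0)=(-\beta,3\beta)\qquad(0<\beta\le\tau_0),\tag{4.1}$$

$$T(\chi,\eta)=(\chi,\tfrac14\eta_+)\qquad(-\tau_0\le\chi\le0,\ \ 2\chi\le\eta\le-12\chi).\tag{4.2}$$

Indeed, these are the results of projecting onto $\{\eta\ge0,\ 3\chi+\eta\le0\}$, and they lie in $X$.

Take $m_1$ large and $\sigma_{j+1}\le\sigma_j/2$. We need positive numbers $c_j$ with $c_1=\tau_0/2$ and

$$\pi_{m_j+1}c_j=41\beta_j,\qquad\beta_j:=\sum_{i>j}c_i(s_{m_j+1}-\sigma_i).\tag{4.3}$$

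These equations have the form $c_j=\sum_{i>j}A_{ji}c_i$ with $2\le A_{ji}\le41/\alpha_{m_j+1}$. Set $c_i=0$ for $i>J$, solve backwards from $c_J>0$, and normalize $c_1$. For $j<J$ the result satisfies

$$\sum_{i>j}c_i\le\tfrac12c_j,\qquad c_{j+1}\ge\tfrac1{62}\alpha_{m_j+1}c_j .$$

A diagonal limit as $J\to\infty$ solves (4.3), by dominated convergence. It has $\sum_jc_j<\tau_0$, and $c_j$ has a positive lower bound depending only on $m_1,\dots,m_{j-1}$.

Prescribe $\chi_k=-\sum_jc_j(s_k-\sigma_j)_+$, with $\eta_0=0$ and $u_0=(\sum_jc_j,0)$. The $\chi$-component of $G_k$ is $41\beta_j$ when $k=m_j+1$, and zero otherwise.

Suppose $\eta_{m_j-1}=\eta_{m_j}=0$. Then $y_{m_j+1}=(40\beta_j,0)$, and (4.1) gives $x_{m_j+1}=(-\beta_j,3\beta_j)$. Let $o(1)$ refer to $m_1\to\infty$, uniformly in $j$. During the next four steps $\chi_k=-(1+o(1))\beta_j$, and the $\eta$-coordinates of $y_k/\beta_j$ are successively

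$$6+o(1),\qquad o(1),\qquad-\tfrac32+o(1),\qquad o(1).$$

So (4.2) applies at each of these steps. The last two values are nonpositive, hence $\eta_{m_j+4}=\eta_{m_j+5}=0$. The sequence then stays in $C$ through index $m_{j+1}$, and by induction it is a run.

Finally,

$$\Delta_{m_j+1}=\tfrac{27}8\beta_j^2\ge10^{-3}c_j^2\pi_{m_j+1}^2.$$

The lower bound on $c_j$ is known before $m_j$ is chosen, so we can arrange $\varepsilon_{m_j+1}\le10^{-3}c_j^2$. ■

### 4.2 Building a smooth objective from bounces

**Definition 4.1 (bounce)** *Let $x_m\in C$, let $n\in N_C(x_m)$ be a unit vector, and write $u_m=t+w^-n$ with $t\perp n$. Let $0<w^+\le w^-/5$ and $\sigma^*=\frac12(s_{m+2}+s_{m+3})$. A bounce at $m$ on the half-space $H=\{x:\langle n,x-x_m\rangle\le0\}$ continues the sequence by*

$$x_k=x_m+(s_m-s_k)t+w^+(s_k-\sigma^*)n\tag{4.4}$$

*for $m<k\le m'$, where $m'\ge m+3$ is the index of the next bounce. We call $x_{m+1}$ and $x_{m+2}$ its outer points.*

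The depths $a_k=\langle n,x_k-x_m\rangle$ of the outer points are

$$a_{m+1}=w^+(\pi_{m+2}+\tfrac12\pi_{m+3}),\qquad a_{m+2}=\tfrac12w^+\pi_{m+3}.$$

The only nonzero forces for $m<k\le m'$ are $G_k=\phi_kn$ at these two indices, where

$$\phi_{m+1}=w^-\pi_{m+1}-a_{m+1},\qquad\phi_{m+2}=\theta_{m+2}a_{m+1}+w^+\pi_{m+2}.$$

Since $\theta_k\to1$, there is $m_0$, depending only on $(\alpha_k)$, such that for $m\ge m_0$,

$$\tfrac13w^+\pi_m<a_{m+2}<w^+\pi_m<a_{m+1}<\phi_{m+2}<\phi_{m+1}<w^-\pi_m.\tag{4.5}$$

**Lemma 4.2 (realizing bounces)** *Suppose a sequence has constant velocity up to index $m_1\ge m_0$ and then bounces at $m_1,m_2,\dots$. Assume that:*

(i) *all points other than the outer points lie in $C$;*

(ii) *each outer point has $\operatorname{dist}(x_k,C)\le2a_k$ and lies in every half-space used, except that of its own bounce;*

(iii) *successive bounces $i<j$ on the same half-space satisfy $w_j^-\pi_{m_j}\le\frac13w_i^+\pi_{m_i}$.*

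*Then it is a run of a smooth admissible problem with $X^+=C$, and $\Delta_{m_j+1}\ge\frac1{10}(w_j^+\pi_{m_j+1})^2$.*

*Proof.* Fix a half-space $H$ that is used, and let $a_H$ be the signed distance to its boundary, positive outside $H$. Along the outer points of the bounces on $H$, both $a_k$ and $\phi_k$ strictly decrease, and $\phi_k>a_k$. This follows from (4.5) and (iii). With $k$ ranging over those points, define

$$\psi_H(a)=\int_0^{a_+}\max\big(\{\tau\}\cup\{\phi_k:a_k\le\tau\}\big)\,d\tau .$$

This function is convex, vanishes for $a\le0$, is at least $\frac12a_+^2$, and has right derivative $\phi_k$ at $a_k$. Put

$$h=\max\Big\{\tfrac18\operatorname{dist}(\cdot,C)^2,\ \sup_H\psi_H\circ a_H\Big\}.$$

Then $h$ is closed, convex and nonnegative, with zero set $C$. By (ii), the maximum at an outer point is attained by the term of its own half-space, so $G_k\in\partial h(x_k)$. At the other points $G_k=0\in\partial h(x_k)$, by (i). Hence $x_k=\operatorname{prox}_h(y_k)$ for all $k\ge1$.

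Let $f(y)=\min_x\{h(x)+\frac12\|x-y\|^2\}$. This Moreau envelope is convex and $1$-smooth, and $y-\nabla f(y)=\operatorname{prox}_h(y)$ [4]. It vanishes on $C$ and is at least $\frac1{10}\operatorname{dist}(\cdot,C)^2$. Lemma 2.5 and (4.5) finish the proof. ■

### 4.3 An example at an acute corner

*Proof of Theorem 1.2(iii).* **Step 1: a planar wedge in $C$.** Let $0$ be an acute corner. The cone $N=N_C(0)\cap V_C$ contains no line. Choose unit vectors $n_0,n_1\in N$ with the smallest inner product $-\gamma$. Then $0<\gamma<1$. Put $\omega=\sqrt{1-\gamma^2}$ and

$$e_0=-(n_1+\gamma n_0)/\omega,\qquad e_1=-(n_0+\gamma n_1)/\omega.$$

For $n\in N$ and $\tau\ge0$, minimality gives $\langle n_1,n_0+\tau n\rangle\ge-\gamma\|n_0+\tau n\|$. Differentiating at $\tau=0$ gives $\langle e_0,n\rangle\le0$. So $e_0$, and likewise $e_1$, is in the tangent cone of $C$ at $0$. Since $C$ is a polyhedron, $c_0e_0,c_0e_1\in C$ for some $c_0>0$.

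Extend $n_j,e_j$ with period two. Each pair $(e_j,n_j)$ is an orthonormal basis of the same plane, and $e_{j\pm1}=\gamma e_j-\omega n_j$.

**Step 2: the bounce times.** Put $\sigma_0=\sigma_0^*=1$, and for $j\ge1$ let $\sigma_j^*$ be as in Definition 4.1. We require

$$\sigma_{j+1}\le\frac{\sigma_j}{10},\qquad\sigma_j^*\ge\frac35\sigma_j,\qquad\frac{\pi_{m_{j+2}}}{\sigma_{j+2}}\le\omega^2\frac{\pi_{m_j}}{\sigma_j},\tag{4.6}$$

the last condition for $j\ge1$. Choose the times in pairs. For odd $j$, take $m_j$ large, and let $m_{j+1}$ be the first index with $\sigma_{j+1}\le\sigma_j/10$. By (2.2), every sufficiently large choice satisfies (4.6) and has $\sigma_{j+1}\ge\sigma_j/20$.

**Step 3: the trajectory.** We seek affine functions $\tau_j(s)=c_j(s-z_j)$, $j\ge0$, with

$$\tau_{j+1}(\sigma_j^*)=\gamma\tau_j(\sigma_j^*),\qquad\tau_j(\sigma_{j+1})=\gamma\tau_{j+1}(\sigma_{j+1}).\tag{4.7}$$

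It suffices that

$$\frac{\sigma_{j+1}-z_j}{\sigma_j^*-z_j}=\gamma^2\frac{\sigma_{j+1}-z_{j+1}}{\sigma_j^*-z_{j+1}},\qquad c_{j+1}=\gamma c_j\frac{\sigma_j^*-z_j}{\sigma_j^*-z_{j+1}}.$$

For each $z_{j+1}\in[0,\sigma_{j+2}]$, the first equation has a unique solution $z_j\in(z_{j+1},\sigma_{j+1})$. Every finite subsystem is therefore solvable, and compactness of $\prod_j[0,\sigma_{j+1}]$ gives a solution of the whole system. It satisfies $\frac\gamma2c_j\le c_{j+1}\le\gamma c_j$.

Let $P_j(s)$ be the point of the plane with $\langle e_j,P_j(s)\rangle=\tau_j(s)$ and $\langle e_{j+1},P_j(s)\rangle=\tau_{j+1}(s)$. By (4.7),

$$P_j(\sigma_j^*)=\tau_j(\sigma_j^*)e_j\in C,\qquad P_j(\sigma_{j+1})=\tau_{j+1}(\sigma_{j+1})e_{j+1}\in C.\tag{4.8}$$

Set $x_k=P_0(s_k)$ for $k\le m_1$, and $x_k=P_j(s_k)$ for $m_j<k\le m_{j+1}$, $j\ge1$. The maps $P_{j-1}$ and $P_j$ have the same $e_j$-coordinate. So the transition at $m_j$ has the form (4.4), with normal $n_j$ and

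$$w_j^-=\frac{c_{j-1}-\gamma c_j}{\omega},\qquad w_j^+=\omega c_{j+1}\frac{\sigma_{j+1}-z_{j+1}}{\sigma_j^*-\sigma_{j+1}}.$$

From (4.6) and the bounds on $c_j$,

$$\omega c_{j-1}\le w_j^-\le\frac{c_{j-1}}\omega,\qquad\frac{\omega c_{j+1}\sigma_{j+1}}{2\sigma_j}\le w_j^+\le\frac{\omega c_{j+1}}5.$$

In particular $w_j^+\le w_j^-/5$, so each transition is a bounce.

**Step 4: realization.** Condition (i) of Lemma 4.2 follows from (4.8) and convexity. An outer point equals $\tau_j(s_k)e_j+a_kn_j$, with $0<\tau_j(s_k)\le c_0$. Its distance to $C$ is $a_k$, and its inner product with $n_{j+1}$ is negative. This gives (ii). For (iii), (4.6) gives

$$w_{j+2}^-\pi_{m_{j+2}}\le\omega c_{j+1}\frac{\sigma_{j+2}}{\sigma_j}\pi_{m_j}\le\tfrac15w_j^+\pi_{m_j}.$$

For odd $j$ we have $w_j^+\ge\omega c_0(\gamma/2)^{j+1}/40$, whatever times were chosen. We can therefore take $m_j$ so large that $\varepsilon_{m_j+1}\le(w_j^+)^2/10$. ■

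### 4.4 An example at a curved point

*Proof of Theorem 1.2(iv).* Let $0$ be a curved point. We construct the sequence in $V_C$, where $C$ has the local description (3.8). The Hessian $\nabla^2\Phi(0)$ is positive semidefinite and nonzero on $n^\perp$. So we can choose a relative interior point of $C$ of the form $-(t+w_1^-n)$, with

$$t\perp n,\qquad w_1^->0,\qquad Q:=\tfrac12\langle\nabla^2\Phi(0)t,t\rangle>0.$$

Take $\sigma_{j+1}\le\sigma_j^2$. Below, $o(1)$ refers to $m_1\to\infty$, uniformly in $j$. For $k\le m_1$, set $x_k=-(s_k-\sigma_1)(t+w_1^-n)\in C$.

Suppose $p_j=x_{m_j}$ is a relative boundary point with normal $n_j$ and incoming velocity $t_j+w_j^-n_j$, where $t_j\perp n_j$. Suppose also that $\|p_j\|,\|t_j-t\|\le\sqrt{\sigma_1}$. For $0\le w\le2Q\sigma_j$ and $0\le s\le s_{m_j+1}$, put

$$P(s)=p_j+(\sigma_j-s)t_j+w(s-\sigma_j^*)n_j .$$

In this range $|s-\sigma_j^*|\le2(\sigma_j-s)$, so $P(s)-p_j=(\sigma_j-s)(t+o(1))$. Taylor's formula gives

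$$\Phi(P(s))=(1+o(1))\,w(s-\sigma_j^*)+(Q+o(1))(\sigma_j-s)^2.\tag{4.9}$$

By the intermediate value theorem, some $w=w_j^+=(Q+o(1))\sigma_j$ puts $p_{j+1}=P(\sigma_{j+1})$ on the relative boundary. Use this value in (4.4).

Expanding $\nabla\Phi$ about $p_j$ gives the next incoming normal speed:

$$w_{j+1}^-=\langle n_{j+1},t_j-w_j^+n_j\rangle=(2Q+o(1))\sigma_j-(1+o(1))w_j^+=(Q+o(1))\sigma_j.$$

Hence $w_j^+=o(w_j^-)$ for every $j$, and each transition is a bounce. The increments of $p_j$ and $t_j$ are at most $(3Q+2\|t\|)\sigma_j$. Their sum is less than $\sqrt{\sigma_1}$ when $m_1$ is large, so the induction continues.

It remains to check Lemma 4.2. Since $\pi_{m_j}=o(\sigma_j)$, formula (4.9) gives $\Phi(x_{m_j+3})<0$. Convexity then gives (i). At an outer point, the same formula gives $\operatorname{dist}(x_k,C)\le\Phi(x_k)=(1+o(1))a_k$.

Let $x$ be an outer point of bounce $i\ne j$, and put $\sigma=\max(\sigma_i,\sigma_j)$. All velocities after index $m_1$ equal $t+o(1)$, so $x-p_j=\pm\sigma(t+o(1))$. Also $\Phi(x)=O(\sigma_i\pi_{m_i})=o(\sigma^2)$. Therefore

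$$\langle\nabla\Phi(p_j),x-p_j\rangle=\Phi(x)-(Q+o(1))\sigma^2<0.$$

This proves (ii). It also shows that the half-spaces are distinct, so (iii) is vacuous. For large $m_1$, Lemma 4.2 yields $\Delta_k\ge\frac{Q^2}{20}\pi_k^2s_k^2$ at every $k=m_j+1$. ■

### 4.5 Completing the classification

*Proof of the last assertion of Theorem 1.2.* By parts (i), (iii) and (iv), it suffices to show that a semialgebraic $C$ without curved points is a polyhedron. Work in its affine hull.

A semialgebraic set has a finite stratification into connected smooth manifolds [6, Chapter 9]. The boundary of $C$ is a topological hypersurface, so its strata of codimension one are relatively open and have dense union. Their second fundamental forms vanish, so each lies in a supporting hyperplane. By density, finitely many supporting hyperplanes cover the boundary.

Let $P\supseteq C$ be the intersection of the corresponding half-spaces. A segment from an interior point of $C$ to a point of $P\setminus C$ would cross the boundary of $C$ in the interior of $P$, which is impossible. Thus $C=P$. ■

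**Remark 4.3 (starting from rest)** In all three examples, when $m_1$ is large, the half-space $H_0=\{x:\langle u_0,x-x_1\rangle\ge0\}$ contains $x_k$ and $\Pi_Cx_k$ for every $k\ge1$. Replace $C$ by $C\cap H_0$ in the definition of $X$ or $h$, and add $\delta_{H_0}$ to $h$ in the smooth examples. Then $T(x_0)=x_1$, and the later steps are unchanged. So the same slow sequence is generated from $v_0=x_0$ on an admissible problem with solution set $C\cap H_0$.

**Remark 4.4 (other momentum sequences)** The Chambolle–Dossal weights $\alpha_k=\rho/(k+\rho)$ [8] satisfy Definition 2.1 for every $\rho>1$. For them the exponents $6$ and $10$ become $2\rho+2$ and $4\rho+2$, while the two classifications stay the same.
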